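\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Approximate Reproduction of State- and Type-Dependent Incentives by a Deterministic Leader in Stochastic Stackelberg Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies a Stackelberg differential game in which the follower uses adapted controls and the leader uses only deterministic functions of time. Both players act without constraints on every coordinate of the drift, and the diffusion coefficient is bounded and uncontrolled. The follower's effort cost is quadratic, with a random weight (his type) that the leader does not observe. The leader also sets the rate of a charge on one fixed bounded Lipschitz function $h$ of the state. We characterize when she can reproduce, up to an arbitrarily small mean-square error in the state, the effect of every continuous charge on time, state and type that is bounded below and grows at most quadratically. This is possible if and only if $h$ has no period and does not split additively along subspaces that are orthogonal for the effort cost of some type. Her control depends on the remaining coefficients only through a common bound. Under this condition she can make the state track any continuous function of time and type. Suppose in addition that the type is a known constant, the follower's costs are nonrandom and continuous, and the only randomness is the initial state and a Brownian motion entering through a constant injective matrix. Then, in dimension at least two, she can approximate every square-integrable terminal claim. If there are fewer Brownian motions than state variables, she can approximate every square-integrable adapted process. For the corresponding costs on the state, her value and that of a fully informed leader have the same limit as her control weight tends to zero.

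\section{Introduction}

\subsection{Basic Notations}

Throughout, we fix a horizon $T>0$, a dimension $n\geq1$, a nonempty compact set $\Theta$ of positive definite symmetric $n\times n$ matrices, and a bounded Lipschitz function $h:\R^n\to\R$. Gradients and Hessians in $x$ are written $V_x$ and $V_{xx}$. We write $B_\rho$ for the open ball of radius $\rho$ about the origin and $\widehat h$ for the distributional Fourier transform of $h$.

Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfy the usual conditions and carry a $d$-dimensional $\{\mathcal F_t\}$-Brownian motion $W$, with $d\geq1$. The space $L^2_{\mathcal F}(0,T;\R^k)$ consists of the progressively measurable processes with $\|u\|_2^2:=\E\int_0^T|u|^2dt<\infty$. Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. States are compared in the space $\mathcal H$ of $\R^n$-valued progressively measurable processes with
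\[
\|y\|^2:=\E\int|y|^2d\nu=\E\Big[\int_0^T|y(t)|^2dt+|y(T)|^2\Big]<\infty .
\]

\subsection{Motivation}

Shi and Wang \cite{SW} introduced a linear-quadratic (LQ) Stackelberg game with a deterministic leader and a stochastic follower. In their solution the leader acts through the expectation of the state, and the cost of its fluctuation is given by a linear Lyapunov equation. This suggests that a leader who observes nothing can manage averages, but cannot make the follower respond to individual circumstances. A variant of their example puts the question concretely.

\medskip
\noindent{\bf Example 1.1} (Pension fund with a means-tested benefit). A member's account evolves as
\begin{equation}\label{fund}
dx(t)=[rx(t)+u_f(t)+u_l(t)-DB]dt+\overline\sigma\,dW(t),\qquad x(0)=x_0,
\end{equation}
with constants $r,DB,x_0$ and $\overline\sigma>0$. The member contributes $u_f$ after seeing the market. The sponsor fixes in advance her contribution $u_l(t)$ and the rate $-v_l(t)$ of a benefit. The benefit is paid on the capped shortfall $h(x)=\min\{(ES-x)^+,1\}$ below a standard $ES$. Given a final target $\overline G$, the member minimizes
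\begin{equation}\label{member}
\E\Big\{\int_0^T\Big[\frac{u_f^2}{2N}+(x-ES)^2+v_l\,h(x)\Big]dt+(x(T)-\overline G)^2\Big\}.
\end{equation}
Here $N\in[N_-,N_+]\subset(0,\infty)$ is an $\mathcal F_0$-measurable measure of his financial flexibility, known only to him. The sponsor would like the account to stay near a level $\varphi(t,N)$. She sees neither $W$ nor $N$. How close can she get by announcing two functions of time?

\subsection{Problem Formulation}

The follower chooses $u\equiv u_f\in\mathcal U_f:=L^2_{\mathcal F}(0,T;\R^n)$. The leader chooses a deterministic $w=(u_l,v_l)\in\mathcal U_l:=L^2(0,T;\R^n\times\R)$. The state $x=x^{w,u}$ and the follower's cost are
\begin{equation}\label{state}
dx(t)=[b(t,x(t),N(t))+u(t)+u_l(t)]dt+\sigma(t,x(t),N(t))dW(t),\qquad x(0)=x_0,
\end{equation}
\begin{equation}\label{Jf}
J_f(w;u)=\E\Big\{\int_0^T\Big[\tfrac12\ip{N^{-1}u}{u}+f(t,x)+v_l(t)h(x)\Big]dt+G(x(T))\Big\}.
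\end{equation}
We call $N(\cdot)$ the {\it type}. For $K\geq1$, an {\it environment of size $K$} consists of a filtered space as above and data satisfying the next two assumptions.

\medskip
\noindent{\bf (A1)}\quad The initial state is $\mathcal F_0$-measurable and $|x_0|\leq K$. The type is a continuous adapted $\Theta$-valued process with $dN=\beta(t,N)dt+\gamma(t,N)dW$. The deterministic functions $b,\sigma,\beta,\gamma$ are $K$-Lipschitz in all arguments, and $|b(t,0,N)|,|\sigma|,|\beta|,|\gamma|\leq K$.

\medskip
\noindent{\bf (A2)}\quad The function $f(t,\omega,x)$ is progressively measurable and $G(\omega,x)$ is $\mathcal F_T$-measurable. Both are nonnegative, are at most $K$ at $x=0$, and change by at most $K(1+|x|+|x'|)|x-x'|$ between $x$ and $x'$.

\medskip
We compare the deterministic leader with one who can impose a general charge on state and type. A {\it charge} is a continuous $F:[0,T]\times\R^n\times\Theta\to\R$ with $-L\leq F\leq L(1+|x|^2)$ for some $L$. Under a charge, the state $x^{F,u}\equiv x^u$ solves (\ref{state}) with $u_l=0$, and $J_f(F;u)$ is (\ref{Jf}) with $F(t,x(t),N(t))$ in place of $v_lh(x)$. A {\it policy} $p$ is either an element of $\mathcal U_l$ or a charge.

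The follower's problem need not be convex, so we use the nonempty sets of $\delta$-optimal responses
\[
\mathcal R_\delta(p):=\big\{u\in\mathcal U_f:\ J_f(p;u)\leq\inf J_f(p;\cdot)+\delta\big\},\qquad\delta>0 .
\]

\begin{definition}
A charge $F$ is {\it reproduced} by a set $\mathcal S$ of policies if, for every $K\geq1$ and $\eta>0$, there are $p\in\mathcal S$ and $\delta>0$ with the following property. In every environment of size $K$, each $u\in\mathcal R_\delta(p)$ has a counterpart $u'\in\mathcal R_\eta(F)$ with $\|x^{p,u}-x^{u'}\|\leq\eta$.
\end{definition}

\begin{definition}
In a given environment, $y\in\mathcal H$ is {\it implementable} if for every $\eta>0$ there are $w\in\mathcal U_l$ and $\delta>0$ such that $\|x^{w,u}-y\|\leq\eta$ for all $u\in\mathcal R_\delta(w)$.
\end{definition}

The implementable processes form a closed subset of $\mathcal H$. As in \cite{SW}, the leader's cost involves the state and her own control:
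\[
J_l^\varepsilon(w;u)=\E\int\ell(t,x^{w,u}(t))\,\nu(dt)+\varepsilon\|w\|_2^2,\qquad\varepsilon>0 .
\]

\noindent{\bf (A3)}\quad The function $\ell(t,\omega,x)\geq0$ is progressively measurable. There are a constant $C$ and a progressively measurable $k\geq0$ with $\E\int k^2d\nu<\infty$ such that $\ell(t,0)\leq k(t)^2$ and $|\ell(t,x)-\ell(t,x')|\leq C(k(t)+|x|+|x'|)|x-x'|$.

\medskip
No continuity in $t$ is required, so $\ell(T,\cdot)$ is a separate terminal cost. The leader's value, with ties resolved against her, is
\[
V_{\rm det}(\varepsilon):=\inf_{w\in\mathcal U_l}\ \lim_{\delta\downarrow0}\ \sup_{u\in\mathcal R_\delta(w)}J^\varepsilon_l(w;u).
\]
The value $V_{\rm ad}(\varepsilon)$ of a fully informed leader is defined in the same way with $w\in L^2_{\mathcal F}(0,T;\R^{n+1})$. Clearly
\begin{equation}\label{order}
V_*:=\E\int\inf_x\ell(t,x)\,\nu(dt)\ \leq\ V_{\rm ad}(\varepsilon)\ \leq\ V_{\rm det}(\varepsilon).
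\end{equation}

\noindent{\bf Problem (P).}\quad For which $h$ is every charge reproduced by $\mathcal U_l$? Which processes are then implementable, and does the gap between the two values disappear as $\varepsilon\downarrow0$?

\medskip
The answer to the first question is the following condition.

\medskip
\noindent{\bf (H)}\quad (i) There is no $a\neq0$ with $h(\cdot+a)=h$.

(ii) There are no $N\in\Theta$ and nonzero subspaces $E_1\oplus E_2=\R^n$, orthogonal for $\ip{N^{-1}\cdot}{\cdot}$, such that $h$ has the form $h(x_1+x_2)=h_1(x_1)+h_2(x_2)$, $x_i\in E_i$.

\medskip
For $n=1$, (H) says only that $h$ is not periodic. In every dimension it holds for each nonconstant $h$ having a limit at infinity. Indeed, a splitting of such an $h$ would make every vector of $E_1$ a period, and a periodic function with a limit at infinity is constant.

\subsection{Brief Historical Retrospect and Contributions of This Paper}

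Yong \cite{Yong} treated LQ Stackelberg games with adapted controls for both players, and Bensoussan, Chen and Sethi \cite{BCS} gave maximum principles for nonlinear games. Leaders who use the state path or a state feedback are studied by Hern\'andez et al.\ \cite{HHHP} and by L\"u, Ma and Wang \cite{LMW}. Hu and Tang \cite{HT} solved an LQ control problem with one deterministic and one random controller, and \cite{SW} is its leader-follower counterpart. Li, Xu and Zhang \cite{LXZ} considered deterministic controls with random coefficients. These works characterize optimal controls within a given information structure.

What a regulator can achieve through self-interested agents has been studied for linear game-based control systems; see Chen and Yu \cite{CY} and their references. Chen, Georgiou and Pavon \cite{CGP} steer a population to a prescribed law by designing a terminal cost as a function of the state. In our problem the function $h$ is fixed, and only functions of time are designed.

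The closest methods come from the control of partial differential equations. We use the saturation idea of Agrachev and Sarychev \cite{AS}, in the multiplicative form developed by Duca and Nersesyan \cite{DN} for the Schr\"odinger equation and by Duca, Pozzoli and Urbani \cite{DPU} for the heat equation. The generation of squared gradients, the trigonometric identity behind (\ref{trig}), and the criterion that the frequencies generate the lattice and be linked by non-orthogonal pairs all appear in \cite{DN}. Those papers control the final value of one known equation on a torus. We have to control the whole response of an optimizing agent, uniformly in unknown coefficients, and simultaneously for a continuum of types that may move randomly. We also use Beurling's approximation of characters by translates \cite{Beu}, approximation of maps by flows (compare \cite{LLS}), and the device of storing information in the state, which goes back to Witsenhausen \cite{Wit} and Bismut \cite{Bis}.

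Under (A1)--(A2), the contributions are as follows.
\begin{itemize}
\item Condition (H) is necessary and sufficient for deterministic controls to reproduce every charge (Theorem \ref{main}). This includes charges on the type, which the leader does not observe and which does not appear in $h$.
\item Under (H), every continuous function of time and type is implementable, by controls that depend on the environment only through $K$ (Theorem \ref{track}). No monotonicity in the type is needed.
\item Under (H) and the additive-noise assumption (A4) below, every square-integrable terminal claim can be approximated if $n\geq2$, and all of $\mathcal H$ is implementable if $d<n$. Condition (H) cannot be dropped (Theorem \ref{claims}).
\item For the corresponding classes of costs, $V_{\rm det}(\varepsilon)$ and $V_{\rm ad}(\varepsilon)$ both tend to $V_*$ (Theorem \ref{value}). In the LQ case $h=0$, the deterministic leader's value can stay bounded away from $V_*$.
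\end{itemize}
These are approximation results. The controls are large and oscillate rapidly, and we give no bound on the follower's effort that is uniform in the accuracy. The linearly growing, control-dependent diffusion coefficient allowed in \cite{SW} is not covered.

Section 2 contains the theorems and their proofs, Section 3 returns to Example 1.1, and Section 4 concludes.

\section{Main Result}

\begin{theorem}\label{main}
Every charge is reproduced by $\mathcal U_l$ if and only if {\rm (H)} holds.
\end{theorem}

Subsection 2.1 identifies changes of policy that barely affect the follower's state. Subsection 2.2 combines them to prove the theorem, and Subsection 2.3 derives its consequences.

\subsection{Problem of the Follower}

In Lemmas \ref{avg}--\ref{osc}, constants and rates of convergence depend on the environment only through $K$. We use the standard estimates
\begin{equation}\label{est}
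\begin{gathered}
\E\sup_t|x^u|^2\leq C(1+\|u\|_2^2),\qquad \E\sup_t|x^u-x^{u'}|^2\leq C\|u-u'\|_2^2,\\
\E|x^u(t)-x^u(s)|^2+\E|N(t)-N(s)|^2\leq C(1+\|u\|_2^2)|t-s|.
\end{gathered}
\end{equation}
For a charge $F$ we have $J_f(F;u)\geq c_0\|u\|_2^2-LT$ with $c_0>0$, and $J_f(F;0)\leq C$. Hence $\mathcal R_1(F)$ is bounded in terms of $K$ and $L$. For $m\geq1$ put $I_k=[kT/m,(k+1)T/m)$, $0\leq k<m$.

\begin{lemma}\label{avg}
Let $\|u\|_2\leq M$, and let $a\in L^1(0,T)$ have zero integral on every $I_k$. Suppose that $|\psi(z)-\psi(z')|\leq L(1+|x|+|x'|)|z-z'|$ for all $z=(t,x,N)$ and $z'=(t',x',N')$. Then
\[
\Big|\E\int_0^Ta(t)\psi(t,x^u,N)dt\Big|\leq C\|a\|_{L^1}m^{-1/2}.
\]
If $a$ is bounded, and $\psi$ is $L$-Lipschitz and bounded by $L$, then
\[
\E\sup_t\Big|\int_0^ta(s)\psi(s,x^u,N)ds\Big|^2\leq C\|a\|_\infty^2m^{-1}.
\]
Here $C$ depends only on $K,L,M$ and the fixed data.
\end{lemma}

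\begin{proof}
On each $I_k$, subtract from $\psi(t,x^u(t),N(t))$ its value at the left endpoint. This does not change the integral over $I_k$. Both bounds then follow from (\ref{est}) and the Cauchy--Schwarz inequality. In the second, the last incomplete interval adds at most $\|a\|_\infty LT/m$ to the integral.
\end{proof}

\begin{lemma}\label{crit}
{\rm (i)} If $F$ is reproduced by a set of charges, each of which is reproduced by $\mathcal S$, then $F$ is reproduced by $\mathcal S$.

{\rm (ii)} Let $p_m$ be policies and $F$ a charge. Suppose each environment has bijections $\Phi_m$ of $\mathcal U_f$ with
\[
J_f(p_m;u)\geq c_1\|u\|_2^2-C,\qquad\|\Phi_mu-u\|_2\leq C,
\]
where $c_1>0$ and $C$ do not depend on $m$ or $u$. Suppose also that for every $M$,
\[
\sup_{\|u\|_2\leq M}\Big(|J_f(p_m;u)-J_f(F;\Phi_mu)|+\|x^{p_m,u}-x^{\Phi_mu}\|\Big)\longrightarrow0.
\]
If these hypotheses hold uniformly over environments of each size, then $F$ is reproduced by $\{p_m\}$.
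\end{lemma}

\begin{proof}
(i) Choose a charge $F'$ and $\delta'$ for $F$ with tolerance $\eta/2$. Then choose $p\in\mathcal S$ and $\delta$ for $F'$ with tolerance $\min\{\delta',\eta/2\}$.

(ii) Testing with $\Phi_m^{-1}u'$ for $u'\in\mathcal R_1(F)$ gives $\inf J_f(p_m;\cdot)\leq\inf J_f(F;\cdot)+o(1)$. By coercivity, the sets $\mathcal R_1(p_m)$ are therefore uniformly bounded for large $m$. For $\delta\leq1$ and $u\in\mathcal R_\delta(p_m)$ we obtain $\Phi_mu\in\mathcal R_{\delta+o(1)}(F)$ and $\|x^{p_m,u}-x^{\Phi_mu}\|=o(1)$.
\end{proof}

Part (i) will be used without further mention.

\begin{lemma}\label{local}
Let $F_m,F$ be charges with a common constant $L$, and let $F_m\to F$ uniformly on compact sets. Then $F$ is reproduced by $\{F_m\}$.
\end{lemma}

\begin{proof}
Let $u$ be a $1$-optimal response to any of these charges, and put $X=\sup_t|x^u(t)|$. Then
\[
\sum_{j\geq1}(2^jK)^2\,\mathbb P(X\geq2^jK)\leq\tfrac43\E X^2\leq C.
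\]
Given an integer $r$, we can therefore choose $\rho=2^jK$ with $1\leq j\leq r$ and $\rho^2\mathbb P(X\geq\rho)\leq C/r$. Let $\tau$ be the first time at which $|x^u|=\rho$, with $\tau=\infty$ if there is none, and put $\widetilde u=u\mathbf 1_{\{t\leq\tau\}}$. After $\tau$ the process $x^{\widetilde u}$ is uncontrolled, so
\[
\E\Big[\mathbf 1_{\{\tau\leq T\}}\sup_{\tau\leq t\leq T}(1+|x^{\widetilde u}(t)|^2)\Big]\leq C\rho^2\,\mathbb P(\tau\leq T)\leq C/r.
\]
The two states agree up to $\tau$, and $f$, $G$ and the charges are bounded below. Hence, for $(F',F'')$ equal to $(F,F_m)$ or $(F_m,F)$,
\[
J_f(F';\widetilde u)+c_0\|u-\widetilde u\|_2^2\leq J_f(F'';u)+e_{r,m},\qquad e_{r,m}:=\frac Cr+T\sup_{t,N,|x|\leq2^rK}|F_m-F|.
\]
In particular the two infima differ by at most $e_{r,m}$. For $u\in\mathcal R_\delta(F_m)$ with $\delta\leq1$, it follows that
\[
J_f(F;\widetilde u)+c_0\|u-\widetilde u\|_2^2\leq\inf J_f(F;\cdot)+\delta+2e_{r,m}.
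\]
Take $\delta$ small, $r$ large and then $m$ large. Then $\widetilde u\in\mathcal R_\eta(F)$, and $\|x^u-x^{\widetilde u}\|\leq\eta$ by (\ref{est}).
\end{proof}

By displacing the state briefly and charging only during the displacement, the leader can charge on translates of $h$.

\begin{lemma}\label{transl}
Every finite sum $F=\sum_ic_i(t)h(x+a_i)$ with $c_i\in C[0,T]$ and $a_i\in\R^n$ is reproduced by $\mathcal U_l$. The control $u_l$ can be taken with values in the span of the $a_i$.
\end{lemma}

\begin{proof}
In the interior of each $I_k$ choose disjoint closed intervals $I_{k,i}$. If they are short enough, there is a smooth $\zeta_m$, with values in the span of the $a_i$, such that
\[
\zeta_m(0)=\zeta_m(T)=0,\qquad\zeta_m=a_i\ \text{ on }I_{k,i},\qquad\int_0^T|\zeta_m|^2dt\leq1/m.
\]
Put
\[
v_{m,i}=\sum_k\frac{\mathbf 1_{I_{k,i}}}{|I_{k,i}|}\int_{I_k}c_i\,dt,\qquad w_m=\Big(\dot\zeta_m,\sum_iv_{m,i}\Big).
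\]
Since $\|v_{m,i}\|_{L^1}\leq\|c_i\|_{L^1}$, the functionals $J_f(w_m;\cdot)$ are uniformly coercive.

The process $y=x^{w_m,u}-\zeta_m$ solves the equation of $x^u$ with $b$ and $\sigma$ evaluated at $y+\zeta_m$. Gronwall's inequality gives $\E\sup_t|y-x^u|^2\leq C/m$, and so $\|x^{w_m,u}-x^u\|^2\leq C/m$. On bounded sets of $u$, the $f$ and $G$ terms of the two costs thus differ by $O(m^{-1/2})$. The remaining term of $J_f(w_m;u)$ that we must compare is
\[
\sum_i\E\int_0^Tv_{m,i}\,h(y+a_i)dt=\sum_i\E\int_0^Tv_{m,i}\,h(x^u+a_i)dt+O(m^{-1/2}).
\]
By Lemma \ref{avg} with $a=v_{m,i}-c_i$, replacing $v_{m,i}$ by $c_i$ costs another $O(m^{-1/2})$. Now apply Lemma \ref{crit}(ii) with $\Phi_m$ the identity.
\end{proof}

Let $\mathcal T$ be the linear span of the functions $q(N)\cos(\ip\xi x+\alpha)$, where $q$ is a real polynomial, $\xi\in\R^n$ and $\alpha\in\R$. Write $\Gamma(\phi)=\ip{N\phi_x}{\phi_x}$, and let $\mathcal L$ be the generator of $(x,N)$ when both controls vanish.

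\begin{lemma}\label{osc}
Let $F_0$ be a bounded Lipschitz charge, $\phi\in\mathcal T$ and $c\in C^\infty[0,T]$. Then
\[
F=F_0-\tfrac12c(t)^2\,\Gamma(\phi)
\]
is reproduced by the charges $F_0+e(t)\phi$ with $e\in C^\infty[0,T]$.
\end{lemma}

\begin{proof}
Let $s_m(t)=\sqrt2\sin(2\pi mt/T)$ and $F_m=F_0-(cs_m)'\phi$. Apply It\^o's formula to $cs_m\phi(x^u,N)$, which vanishes at $0$ and $T$:
\[
-\E\int_0^T(cs_m)'\phi\,dt=\E\int_0^Tcs_m\big[\mathcal L\phi+\ip{\phi_x}u\big]dt.
\]
Put $\widehat u=\Phi_mu:=u+cs_mN\phi_x(x^u,N)$. Completing the square gives
\begin{equation}\label{square}
J_f(F_m;u)=\E\Big\{\int_0^T\Big[\tfrac12\ip{N^{-1}\widehat u}{\widehat u}+f+F+cs_m\mathcal L\phi-\tfrac12(s_m^2-1)c^2\Gamma(\phi)\Big]dt+G\Big\},
\end{equation}
with all functions evaluated along $(x^u,N)$.

The difference $\widehat u-u$ is bounded uniformly in $m$. The map $\Phi_m$ is bijective: given $\widehat u$, one recovers $x^u$, and then $u$, from the Lipschitz equation with drift $b+\widehat u-cs_mN\phi_x$. Since $\sigma,\beta,\gamma$ and all derivatives of $\phi$ are bounded, $|\mathcal L\phi|\leq C(1+|x|)$. Thus (\ref{square}) and (\ref{est}) give coercivity uniformly in $m$.

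Now let $\|u\|_2\leq M$. Both $s_m$ and $s_m^2-1$ have zero integral on each $I_k$, and by (A1) the functions $c\mathcal L\phi$ and $c^2\Gamma(\phi)$ satisfy the first hypothesis of Lemma \ref{avg}. The last two terms of the integrand in (\ref{square}) therefore contribute $O(m^{-1/2})$. The second part of that lemma and Gronwall's inequality give
\[
\E\sup_t|x^{\widehat u}-x^u|^2\leq C\,\E\sup_t\Big|\int_0^tcs_mN\phi_x(x^u,N)ds\Big|^2\leq C/m.
\]
We may thus evaluate $f,F,G$ in (\ref{square}) along $x^{\widehat u}$, with an error $O(m^{-1/2})$. So $J_f(F_m;u)=J_f(F;\widehat u)+O(m^{-1/2})$, and Lemma \ref{crit}(ii) applies.
\end{proof}

\begin{Remark}
The follower profits from a rapidly alternating charge by making small synchronized movements, which are almost invisible in the state. His net gain per unit time is $\frac12c^2\Gamma(\phi)$, much like the effective potential of Kapitza's pendulum. It depends on his type even if $\phi$ does not. This is how the unobserved type enters the leader's effective instruments.
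\end{Remark}

Next we show that charges can induce gradient feedbacks. Suppose that $N$ is a deterministic constant. For $V\in C_c^\infty((0,T)\times\R^n)$, let $y^V$ solve
\[
dy=[b(t,y,N)-NV_x(t,y)]dt+\sigma(t,y,N)dW,\qquad y(0)=x_0 .
\]

\begin{lemma}\label{grad}
Fix an environment in which $N$ is a deterministic constant and $f,G$ are nonrandom and continuous. If every charge is reproduced by $\mathcal U_l$, then every $y^V$ is implementable.
\end{lemma}

\begin{proof}
Let $\kappa\in(0,1)$. By mollifying and cutting off $G$, choose $G_0\in C_c^\infty(\R^n)$ with $0\leq G_0\leq G+\kappa$ and $\E(G-G_0)(y^V(T))\leq\kappa$. Put $U=V+\chi(t)G_0(x)$, where $\chi$ is smooth, $0\leq\chi\leq1$ and $\chi(T)=1$, and define $y^U$ as above. Taking $\|\chi\|_{L^1}$ small, we can arrange that
\[
\|y^U-y^V\|\leq\kappa,\qquad\E(G-G_0)(y^U(T))\leq2\kappa,\qquad\int_0^T\sup_x|U_{xx}|dt\leq1+\int_0^T\sup_x|V_{xx}|dt.
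\]
Choose $L$ with $\E\int_0^T(f(t,y^U)-L)^+dt\leq\kappa$, and define the bounded charge
\[
F=-U_t-\mathcal LU+\tfrac12\Gamma(U)-\min\{f,L\}.
\]
It\^o's formula along $x^u$ gives
\[
J_f(F;u)=\E U(0,x_0)+\E\Big\{\int_0^T\Big[\tfrac12|N^{-1/2}(u+NU_x)|^2+(f-L)^+\Big]dt+(G-G_0)(x^u(T))\Big\}.
\]
The feedback $u=-NU_x$ costs at most $\E U(0,x_0)+3\kappa$. Since $G-G_0\geq-\kappa$, each $u\in\mathcal R_\kappa(F)$ satisfies $\|N^{-1/2}(u+NU_x(\cdot,x^u))\|_2^2\leq10\kappa$. By Gronwall's inequality $\|x^u-y^U\|^2\leq C\kappa$, with $C$ independent of $\kappa$. It remains to reproduce $F$ with tolerance $\kappa$ and to let $\kappa\downarrow0$.
\end{proof}

\subsection{Problem of the Leader}

Let $\Sigma=\operatorname{supp}\widehat h\setminus\{0\}$, which is a symmetric set, and let $\Lambda$ be the additive group it generates. Part (i) of the next lemma is essentially Beurling's theorem \cite{Beu}. We include its short proof.

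\begin{lemma}\label{spec}
{\rm (i)} For $\xi\in\Sigma$ and $\alpha\in\R$, the function $\cos(\ip\xi x+\alpha)$ is a locally uniform limit of a uniformly bounded sequence of real linear combinations of translates of $h$.

{\rm (ii)} Under {\rm (H)}, the group $\Lambda$ is dense in $\R^n$. Moreover, for each $N\in\Theta$, the graph on $\Sigma$ that joins $\xi$ and $\xi'$ when $\ip{N\xi}{\xi'}\neq0$ is connected.
\end{lemma}

\begin{proof}
(i) Choose a Schwartz function $k_m$ with $\widehat k_m$ supported in $\xi+B_{1/m}$ and $g_m:=k_m*h\neq0$. Choose $a_m$ with $|g_m(a_m)|\geq\frac12\|g_m\|_\infty$. The function
\[
x\mapsto e^{-i\ip\xi x}g_m(x+a_m)/g_m(a_m)
\]
is bounded by $2$, equals $1$ at the origin, and has Fourier transform supported in $B_{1/m}$. By Bernstein's inequality its gradient is at most $C/m$. Hence $g_m(\cdot+a_m)/g_m(a_m)\to e^{i\ip\xi\cdot}$ locally uniformly. Since $h$ is bounded and uniformly continuous, $g_m$ is a uniform limit of complex combinations of translates of $h$. Multiply by $e^{i\alpha}$ and take real parts.

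(ii) Write $\Delta_ag=g(\cdot+a)-g$. We use two facts. First, a compactly supported distribution of order $r$ is annihilated by the $(r+1)$st power of any smooth function that vanishes on its support \cite[Theorem 2.3.3]{Hor}. Second, if $g$ is bounded and $\Delta_a^{r+1}g=0$, then $\Delta_ag=0$, because $j\mapsto g(x+ja)$ is a bounded polynomial on $\mathbb Z$. We apply these to $g=k*h$ with $\widehat k\in C_c^\infty$, and then let $k$ run through an approximate identity.

If $\Lambda$ is not dense, its closure is a proper closed subgroup. There is then $a\neq0$ with $e^{i\ip\xi a}=1$ on $\Sigma\cup\{0\}$. The two facts give $\Delta_ah=0$, contrary to (H)(i). In particular $\Sigma$ spans $\R^n$.

If the graph is disconnected, then $\Sigma\subset S_1\cup S_2$, where $S_1\oplus S_2=\R^n$ are nonzero subspaces orthogonal for $\ip{N\cdot}\cdot$. The spaces $E_j=NS_j$ are orthogonal for $\ip{N^{-1}\cdot}\cdot$. For $a_j\in E_j$, the product $(e^{i\ip\xi{a_1}}-1)(e^{i\ip\xi{a_2}}-1)$ vanishes on $S_1\cup S_2$. The two facts give $\Delta_{a_1}\Delta_{a_2}h=0$. Thus $h(a_1+a_2)=h(a_1)+h(a_2)-h(0)$, contrary to (H)(ii).
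\end{proof}

To record what repeated use of Lemma \ref{osc} produces, define sets of pairs (frequency, polynomial in $N$) by
\[
\mathcal P_0=\Sigma\times\{1\},\qquad\mathcal P_{j+1}=\mathcal P_j\cup\big\{(\xi+\xi',\,qq'\ip{N\xi}{\xi'}):\ (\xi,q),(\xi',q')\in\mathcal P_j\big\}.
\]
Let $M_\xi$ be the real linear span of all $q$ with $(\xi,q)\in\bigcup_j\mathcal P_j$. Then $M_{-\xi}=M_\xi$, and
\begin{equation}\label{rule}
q\in M_\xi,\ q'\in M_{\xi'}\quad\Longrightarrow\quad qq'\ip{N\xi}{\xi'}\in M_{\xi+\xi'} .
\end{equation}

\begin{lemma}\label{alg}
If the conclusions of Lemma \ref{spec}{\rm (ii)} hold, then $M_\xi$ is dense in $C(\Theta)$ for every $\xi\in\Lambda\setminus\{0\}$.
\end{lemma}

\begin{proof}
{\it Step 1: the elements of $M_\xi$ have no common zero.} Fix $N_0\in\Theta$. Orthogonality will refer to $\ip{N_0\cdot}\cdot$. Let $D$ be the set of $\xi\neq0$ such that $q(N_0)\neq0$ for some $q\in M_\xi$. It is symmetric and contains $\Sigma$. By (\ref{rule}) it contains the sum of any two non-orthogonal members, unless that sum is zero. In particular it contains the nonzero integer multiples of its members.

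Let $\xi,\xi'\in D$ with $\xi+\xi'\neq0$. Since $\Sigma$ spans $\R^n$ and is connected, there is a chain $\xi=\xi_0,\dots,\xi_r=\xi'$ in $D$ whose consecutive members are not orthogonal. We construct $\rho_j\in D$ orthogonal to neither $\xi_0$ nor $\xi_j$. Start with $\rho_0=\xi_0$. If $\rho_j$ is not orthogonal to $\xi_{j+1}$, take $\rho_{j+1}=\rho_j$. Otherwise take $\rho_{j+1}=k\rho_j+\xi_j$ with $k$ a large integer.

Put $\rho=\rho_r$. For large $k$, each of the successive sums
\[
\xi+k\rho,\qquad(\xi+k\rho)+\xi',\qquad(\xi+k\rho+\xi')+(-k\rho)
\]
is nonzero and has non-orthogonal summands. Hence $\xi+\xi'\in D$. So $D\cup\{0\}$ is a group, and $D=\Lambda\setminus\{0\}$.

{\it Step 2: for $N_1\in\Theta\setminus\{N_0\}$ there is $q\in M_\xi$ with $q(N_0)\neq0=q(N_1)$.} Let $\zeta,\zeta'\in\Sigma$. Starting from $1\in M_\zeta$, add the frequency $\pm\zeta'$ and then $\mp\zeta'$. By (\ref{rule}),
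\[
\ip{N\zeta}{\zeta'}\big(\ip{N\zeta}{\zeta'}\pm\ip{N\zeta'}{\zeta'}\big)\in M_\zeta,\qquad\text{hence}\qquad\ip{N\zeta}{\zeta'}\ip{N\zeta'}{\zeta'}\in M_\zeta .
\]
Suppose all the latter polynomials agreed at $N_0$ and $N_1$. The case $\zeta=\zeta'$ would show that the positive numbers $\ip{N\zeta'}{\zeta'}$ agree. Then all $\ip{N\zeta}{\zeta'}$ would agree, and so $N_0=N_1$. Thus one of these polynomials separates $N_0$ from $N_1$. Subtracting a constant, we find $\zeta\in\Sigma$ and $q_0\in M_\zeta$ with $q_0(N_0)\neq0=q_0(N_1)$.

By (\ref{rule}), $q_0\ip{N\zeta}\zeta^{k-1}\in M_{k\zeta}$ for all $k\geq1$. For large $k$, the vector $\xi-k\zeta$ lies in $D$ and is not orthogonal to $k\zeta$. One more application of (\ref{rule}) gives $q$.

{\it Step 3: density.} Let $q,q'\in M_\xi$. Passing through the frequency $2\xi$ and back, (\ref{rule}) gives $q'q^2\ip{N\xi}\xi^2\in M_\xi$. Thus $M_\xi$ is a module over the unital algebra generated by the functions $q^2\ip{N\xi}\xi^2$, $q\in M_\xi$. By Step 2 this algebra separates the points of $\Theta$, so it is dense in $C(\Theta)$ by the Stone--Weierstrass theorem. The closure of $M_\xi$ is therefore an ideal of $C(\Theta)$. By Step 1 and compactness it contains a strictly positive function, so it is all of $C(\Theta)$.
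\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Sufficiency.} Let $\mathcal C_j$ be the space of finite sums of functions
\[
c(t)q(N)\cos(\ip\xi x+\alpha),\qquad c\in C^\infty[0,T],\quad(\xi,q)\in\mathcal P_j,\quad\alpha\in\R.
\]
By Lemmas \ref{local}, \ref{transl} and \ref{spec}(i), every element of $\mathcal C_0$ is reproduced by $\mathcal U_l$.

We show that every element of $\mathcal C_{j+1}$ is reproduced by $\mathcal C_j$. For $(\xi,q),(\xi',q')\in\mathcal P_j$ put
\[
\phi_1=q\cos(\ip\xi x+\alpha)+q'\cos\ip{\xi'}x,\qquad\phi_2=q\sin(\ip\xi x+\alpha)-q'\sin\ip{\xi'}x .
\]
Direct computation gives
\begin{equation}\label{trig}
-\tfrac12\Gamma(\phi_1)-\tfrac12\Gamma(\phi_2)=qq'\ip{N\xi}{\xi'}\cos(\ip{\xi+\xi'}x+\alpha)-\tfrac12q^2\ip{N\xi}\xi-\tfrac12q'^2\ip{N\xi'}{\xi'} .
\end{equation}
Adding a function of $(t,N)$ to a charge does not change its responses. So two applications of Lemma \ref{osc} show that, for every bounded Lipschitz charge $F_0$,
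\[
F_0+c(t)^2qq'\ip{N\xi}{\xi'}\cos(\ip{\xi+\xi'}x+\alpha)
\]
is reproduced by $F_0+\mathcal C_j$. Replacing $\alpha$ by $\alpha+\pi$ changes the sign of the second term, and every smooth $c$ equals $(\frac{c+1}2)^2-(\frac{c-1}2)^2$. We can therefore remove the new terms of an element of $\mathcal C_{j+1}$ one at a time. By induction, all of $\bigcup_j\mathcal C_j$ is reproduced by $\mathcal U_l$.

Now apply Lemma \ref{local} repeatedly. The following classes of charges are reproduced by $\mathcal U_l$, in turn:
\begin{enumerate}
\item finite sums of $c(t)q(N)\cos(\ip\xi x+\alpha)$ with $c$ smooth, $q\in C(\Theta)$ and $\xi\in\Lambda\setminus\{0\}$, by Lemma \ref{alg};
\item the same sums with arbitrary $\xi\in\R^n$, since $\Lambda\setminus\{0\}$ is dense;
\item charges that are periodic in every coordinate of $x$, by the Stone--Weierstrass theorem;
\item compactly supported charges, by periodization with periods tending to infinity;
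\item all charges, by multiplication with cutoffs taking values in $[0,1]$.
\end{enumerate}
At each stage the approximating sequence converges locally uniformly and has a common constant $L$.

{\it Necessity.} Suppose (H) fails. If $h$ has a period $a\neq0$, put $\Pi=I$ and take any $N\in\Theta$. Otherwise take $N,E_1,E_2$ violating (H)(ii), let $\Pi$ be the projection onto $E_1$ along $E_2$, and take $a\in E_2\setminus\{0\}$.

Consider the environment with constant type $N$, with $b=f=G=0$ and any constant $\sigma$, with $x_0$ uniform on $\{0,a\}$, and with the filtration generated by $x_0$ and $W$. A control of the follower is a pair of $W$-adapted controls, one for each initial state. Fix $w\in\mathcal U_l$ and $\delta>0$.

In the periodic case the two conditional cost functionals coincide, so he may use the same $\delta$-optimal control in both. In the split case each conditional cost is a functional of $\Pi u$ plus a functional of $(I-\Pi)u$. The first is the same for both initial states, because $\Pi a=0$. He may then use the same $\delta/2$-optimal $\Pi u$ in both. In either case some $u\in\mathcal R_\delta(w)$ has a state $y=x^{w,u}$ with
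\begin{equation}\label{obst}
\E[\Pi(y(T)-x_0)\mid x_0=0]=\E[\Pi(y(T)-x_0)\mid x_0=a].
\end{equation}
This identity passes to $L^2$-limits of $y(T)$, so it holds for every implementable $y$.

Take $\sigma=0$ and a small nonzero $e$ in the range of $\Pi$. Choose $V$ vanishing near $x=0$ and equal to $-\chi(t)\ip{N^{-1}e}x$ near the segment from $a$ to $a+e$, where $0\leq\chi\in C_c^\infty(0,T)$ has integral one. Then $y^V$ stays at $0$ if $x_0=0$, and ends at $a+e$ if $x_0=a$. It violates (\ref{obst}), so it is not implementable. By Lemma \ref{grad}, some charge is not reproduced.
\end{proof}

\begin{Remark}
For a suitable $h$, two scalar functions of time suffice in every dimension. Fix $e\neq0$ and choose $\xi_1,\dots,\xi_{n+1}$ so close to $e$ that $\ip{N\xi_i}{\xi_j}>0$ on $\Theta$. For almost every such choice, these vectors generate a dense group (Kronecker's theorem) and the numbers $\pm\ip{\xi_j}e$ are distinct. Let $h=\sum_j\cos\ip{\xi_j}x$. The conclusions of Lemma \ref{spec}(ii) hold, and the translates of $h$ along $e$ already span all $\cos(\ip{\xi_j}x+\alpha)$. By the last sentence of Lemma \ref{transl}, the sufficiency proof works with $u_l(t)\in\R e$.
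\end{Remark}

\subsection{Implementable Processes and the Value of the Leader}

\begin{theorem}\label{track}
Let {\rm (H)} hold and let $\varphi:[0,T]\times\Theta\to\R^n$ be continuous. For every $K\geq1$ and $\eta>0$ there are $w\in\mathcal U_l$ and $\delta>0$ such that, in every environment of size $K$,
\[
\|x^{w,u}-\varphi(\cdot,N(\cdot))\|\leq\eta\qquad\text{for all }u\in\mathcal R_\delta(w).
\]
\end{theorem}

\begin{proof}
We may take $\varphi$ to be a polynomial. For large $\lambda$ put $\kappa=\lambda^{-2}$ and $F=c(t)|x-\varphi(t,N)|^2$, where $c$ is continuous and
\[
\lambda^2+\lambda^4\mathbf 1_{[T-\kappa,T]}\leq c\leq\lambda^2+\lambda^4\mathbf 1_{[T-2\kappa,T]} .
\]
Write $z=x^u-\varphi(\cdot,N)$. Under the feedback $u=-b-\lambda z$, the drift of $z$ is $-\lambda z$ plus a bounded process, and its diffusion coefficient is bounded. Then $\E|z(t)|^2\leq C(e^{-2\lambda t}+\lambda^{-1})$, and hence $\inf J_f(F;\cdot)\leq C\lambda$.

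All terms of the cost are nonnegative, so every $u\in\mathcal R_1(F)$ satisfies
\[
\|u\|_2^2\leq C\lambda,\qquad\E\int_0^T|z|^2dt\leq\frac C\lambda,\qquad\frac1\kappa\,\E\int_{T-\kappa}^T|z|^2dt\leq\frac C\lambda .
\]
By (\ref{est}), $\E|z(T)-z(t)|^2\leq C\lambda\kappa=C/\lambda$ on $[T-\kappa,T]$. Therefore $\|z\|^2\leq C/\lambda$, where $C$ depends on the environment only through $K$. Fix a large $\lambda$ and apply Theorem \ref{main} to $F$.
\end{proof}

\begin{Remark}
It matters that the private information lies in the effort cost. Suppose two followers differ only in their terminal costs $G_1,G_2$, and let $x_1,x_2$ be their states under $\delta$-optimal responses to the same $w$. Adding the two optimality inequalities gives
\[
\E(G_1-G_2)(x_1(T))\leq\E(G_1-G_2)(x_2(T))+2\delta,
\]
which restricts what can be implemented. For followers who differ in $N$, the corresponding inequality restricts only their efforts, and $\|\cdot\|$ does not detect effort spent on rapid oscillation.
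\end{Remark}

We turn to targets that depend on the whole history of the noise.

\medskip
\noindent{\bf (A4)}\quad The type is a deterministic constant, and $f,G$ are nonrandom and continuous. The coefficient $\sigma$ is a constant $n\times d$ matrix of rank $d$, and $\{\mathcal F_t\}$ is the augmented filtration generated by $x_0$ and $W$.

\begin{theorem}\label{claims}
Let $n\geq2$ and let {\rm (H)} hold. In every environment satisfying {\rm (A4)}:

{\rm (i)} For every square-integrable $\mathcal F_T$-measurable $X\in\R^n$ and every $\eta>0$, there are $w\in\mathcal U_l$ and $\delta>0$ with $\E|x^{w,u}(T)-X|^2\leq\eta$ for all $u\in\mathcal R_\delta(w)$.

{\rm (ii)} If $d<n$, every $y\in\mathcal H$ is implementable.

\noindent If instead {\rm (H)} fails, then for every constant $\sigma$ of rank $d$ there is an environment satisfying {\rm (A4)} in which {\rm (i)} is false.
\end{theorem}

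\begin{proof}
The last assertion follows from (\ref{obst}), with $X=x_0+e\mathbf 1_{\{x_0=a\}}$ and $e\neq0$ in the range of $\Pi$. Assume now (H).

{\it Step 1: gradient flows are dense.} Let $\mathcal G$ be the set of time-one maps of $\dot x=-NV_x(s,x)$, $V\in C_c^\infty((0,1)\times\R^n)$. These maps are Lipschitz, and $\mathcal G$ is closed under composition. We claim that $\mathcal G$ is dense in $L^2(\mu;\R^n)$ for every probability measure $\mu$ with finite second moment.

It suffices to approximate a continuous $\Psi$ with $|\Psi|\leq L$. Given $\kappa\in(0,1)$, choose finitely many disjoint closed cubes $Q_i$, of total mass at least $1-\kappa$, on each of which $\Psi$ oscillates by at most $\kappa$. To do so, slightly shrink the cells of a fine grid with $\mu$-null faces. Choose $\rho$ such that $B_\rho$ contains these cubes and $\int_{B_\rho^c}|x|^2d\mu\leq\kappa$.

First use $V=\lambda(s)\chi(\ip{N^{-1}x}x)$, where $\lambda\geq0$. Here $\chi$ is nondecreasing, vanishes for large arguments, and has $\chi'=1$ on the values taken on $B_\rho$. The vector field is $-2\lambda\chi'x$. For $\int\lambda\,ds$ large, its time-one map $\Psi'$ satisfies $|\Psi'(x)|\leq|x|$ everywhere, and maps $B_\rho$ into $B_1$ by a homothety.

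Let $c_i$ be the centre of the cube $\Psi'(Q_i)$. Choose distinct points $p_i\in B_{L+2}$, each within $\kappa$ of a value of $\Psi$ on $Q_i$. Since $n\geq2$, the space of ordered configurations of distinct points in a ball is connected. So there are smooth non-colliding paths $z_i(s)$ from $c_i$ to $p_i$ in $B_{L+2}$, constant near both ends.

A potential equal to $\lambda(s)\ip{N^{-1}(x-c_i)}{x-c_i}$ near $\Psi'(Q_i)$ shrinks each cube into an arbitrarily small ball about $c_i$. Afterwards, a potential equal to $-\ip{N^{-1}\dot z_i(s)}x$ near $z_i(s)$ translates that ball to $p_i$. Both potentials can be supported in $B_{L+2}$. Call the resulting map $\Psi''$.

The error $|\Psi''\circ\Psi'-\Psi|$ is at most $3\kappa$ on the cubes, $2L+2$ on $B_\rho$, and $|x|+2L+2$ elsewhere. Its squared $L^2(\mu)$-norm is thus at most $C_L\kappa$. This proves the claim.

{\it Step 2: impulses.} Take a partition $0=t_0<\dots<t_m=T$, Borel maps $\Psi_0,\dots,\Psi_m$ of at most linear growth, and $b'\in\{0,b\}$. The associated {\it $b'$-scheme} is the process given by
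\[
y(0-)=x_0,\qquad y(t_k)=\Psi_k(y(t_k-)),\qquad dy=b'(t,y,N)dt+\sigma dW\ \text{ on }[t_k,t_{k+1}).
\]
We show that every $0$-scheme is implementable, using three approximations in $\mathcal H$.

(a) Every $b'$-scheme is a limit of $b'$-schemes with maps in $\mathcal G$. Replace $\Psi_m,\Psi_{m-1},\dots,\Psi_0$ in this order, applying Step 1 with $\mu$ the law of $y(t_k-)$. When $\Psi_k$ is replaced, all later maps are already fixed and Lipschitz. The error caused by this replacement can therefore be made arbitrarily small.

(b) Every $0$-scheme with Lipschitz maps is a limit of $b$-schemes. Refine the partition to points $s_j$ with mesh $\Delta$. At each $s_j<T$, after applying the original map if there is one, apply $x\mapsto x-(s_{j+1}-s_j)b(s_j,x,N)$. Second moments stay bounded, by the discrete Gronwall inequality. Since $b$ is Lipschitz, this correction cancels the drift over $[s_j,s_{j+1})$ up to $O((s_{j+1}-s_j)^{3/2})$ in $L^2$. The total error is $O(\Delta^{1/2})$.

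(c) Every $b$-scheme with maps in $\mathcal G$ is a limit of processes $y^V$. Run the flow defining $\Psi_k$ at speed $1/\kappa$ during $[t_k,t_k+\kappa]$, or during $[T-\kappa,T]$ if $k=m$. Put $V=0$ at other times. The integral $\int\sup_x|V_{xx}|dt$ does not depend on $\kappa$, while $\int b\,dt+\sigma W$ changes by $O(\sqrt\kappa)$ in $L^2$ during each window. By Gronwall's inequality, $y^V$ is within $O(\sqrt\kappa)$ of the scheme in $L^2$, outside the windows and at time $T$. Inside the windows both have bounded second moments.

By Theorem \ref{main} and Lemma \ref{grad}, every $y^V$ is implementable. By (c) and (a), so is every $b$-scheme. By (b) and (a), so is every $0$-scheme.

{\it Step 3: proof of (i).} Put $Z_k=\sigma(W(t_{k+1})-W(t_k))$. For a $0$-scheme put $y_k=y(t_k-)$, so that $y_0=x_0$ and $y_{k+1}=\Psi_k(y_k)+Z_k$. Since $\sigma$ is injective, martingale convergence shows that, for a fine dyadic partition, $X$ is close in $L^2$ to $g_0(y_0,Z_0,\dots,Z_{m-1})$ with $g_0$ bounded and continuous.

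Suppose that $\Psi_0,\dots,\Psi_{k-1}$ and a bounded continuous $g_k$ have been chosen. Take $\Psi_k(y)=L\lfloor Ly\rfloor$, with integer parts taken coordinatewise. On the event $\{|Z_k|<L/2\}$, rounding $y_{k+1}$ to the nearest point of $L\mathbb Z^n$ recovers both $Z_k$ and $\lfloor Ly_k\rfloor/L$. By dominated convergence, for large $L$ the variable $g_k(y_k,Z_k,\dots,Z_{m-1})$ is arbitrarily close in $L^2$ to a bounded Borel function of $(y_{k+1},Z_{k+1},\dots,Z_{m-1})$. Approximate that function by a bounded continuous $g_{k+1}$.

After $m$ steps, $X$ is close to $g_m(y_m)$. Take $\Psi_m=g_m$ and apply Step 2.

{\it Step 4: proof of (ii).} Write $Y_k=(x_0,Z_0,\dots,Z_{k-1})$. Consider processes equal to $g_k(Y_k)$ on $[t_k,t_{k+1})$ and to $g_m(Y_m)$ at $T$, with $g_k$ bounded and Borel. They are dense in $\mathcal H$, even if the mesh $\Delta$ is required to be arbitrarily small. So it suffices to approximate one of them.

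Since $d<n$, there is a unit vector $e$ orthogonal to the range of $\sigma$. Let $\iota_k$ be a Borel injection of $(\R^n)^{k+1}$ into $(0,1)$. By the Lusin--Souslin theorem it has a Borel range and a Borel inverse \cite[Corollary 15.2]{Kec}. Define $\widetilde g_k$ by replacing the component $\ip e{g_k}$ of $g_k$ with
\[
\kappa\big(\lfloor\ip e{g_k}/\kappa\rfloor+\iota_k\big).
\]
Then $|\widetilde g_k-g_k|\leq\kappa$. Since $\ip e{Z_k}=0$, the fractional part of $\ip e{\widetilde g_k(Y_k)+Z_k}/\kappa$ is $\iota_k(Y_k)$. Hence $\widetilde g_k(Y_k)+Z_k$ determines $Y_k$, then $Z_k$, and so $Y_{k+1}$, in a Borel way.

There are therefore bounded Borel maps $\Psi_k$, starting with $\Psi_0=\widetilde g_0$, whose $0$-scheme satisfies $y(t_k)=\widetilde g_k(Y_k)$ for all $k$. This scheme is within $C(\kappa+\Delta^{1/2})$ of the target, where $C$ depends only on $T$ and $\sigma$. Step 2 completes the proof.
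\end{proof}

\begin{theorem}\label{value}
Let {\rm (A1)--(A3)} and {\rm (H)} hold. Then
\[
\lim_{\varepsilon\downarrow0}V_{\rm det}(\varepsilon)=\lim_{\varepsilon\downarrow0}V_{\rm ad}(\varepsilon)=V_*
\]
in each of the following cases:

{\rm (a)} $\ell(t,\omega,x)=\overline\ell(t,N(t,\omega),x)$ for a Borel function $\overline\ell$;

{\rm (b)} {\rm (A4)} holds, $n\geq2$, and $\ell(t,\cdot)=0$ for $t<T$;

{\rm (c)} {\rm (A4)} holds and $d<n$.
\end{theorem}

\begin{proof}
By (A3), $I(y)=\E\int\ell(t,y(t))\nu(dt)$ is continuous on $\mathcal H$. Let $(a_j)$ be a dense sequence in $\R^n$, and let $y_r(t)$ be the first minimizer of $\ell(t,\cdot)$ among $a_1,\dots,a_r$. Then $y_r\in\mathcal H$, and $I(y_r)\downarrow V_*$ by dominated convergence.

In case (a), $y_r$ is a bounded Borel function of $(t,N(t))$. It is thus a limit in $\mathcal H$ of continuous functions of $(t,N(t))$, and is implementable by Theorem \ref{track}. In case (c) it is implementable by Theorem \ref{claims}(ii). In case (b), $I$ depends only on the terminal value, and Theorem \ref{claims}(i) applies to $y_r(T)$.

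In every case, given $\eta>0$, there are $w\in\mathcal U_l$ and $\delta>0$ with $I(x^{w,u})\leq V_*+\eta$ for all $u\in\mathcal R_\delta(w)$. The responses do not depend on $\varepsilon$, so $V_{\rm det}(\varepsilon)\leq V_*+\eta+\varepsilon\|w\|_2^2$. Let $\varepsilon\downarrow0$, then $\eta\downarrow0$, and use (\ref{order}).
\end{proof}

\section{Applications to the pension fund problem}

In Example 1.1 take $\Theta=[N_-,N_+]$ and $\ell(t,x)=(x-\varphi(t,N))^2$, with $\varphi$ continuous. Assumptions (A1)--(A3) hold with $\beta=\gamma=0$, and $V_*=0$.

Suppose first that no benefit is available, so that $h=0$. Conditionally on $N$, the member's problem (\ref{fund})--(\ref{member}) is an LQ problem of the kind treated in \cite{SW}. His optimal control is $-NP(t)x(t)$ plus an $\mathcal F_0$-measurable function of time, where
\[
\dot P+2rP-NP^2+2=0,\qquad P(T)=2 .
\]
Whatever the sponsor announces, the fluctuation $\widetilde x=x-\E[x\mid\mathcal F_0]$ then solves
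\[
d\widetilde x=(r-NP)\widetilde x\,dt+\overline\sigma\,dW,\qquad\widetilde x(0)=0.
\]
Let $\mathcal P>0$ solve $\dot{\mathcal P}+2(r-NP)\mathcal P+1=0$ with $\mathcal P(T)=1$. This is the linear equation that \cite{SW} obtains by adding the leader's two Riccati equations. Applying It\^o's formula to $\mathcal P\widetilde x^2$ gives
\[
V_{\rm det}(\varepsilon)\ \geq\ \|\widetilde x\|^2=\overline\sigma^2\,\E\int_0^T\mathcal P(t)dt\ >\ 0\qquad\text{for every }\varepsilon>0 .
\]
So the sponsor cannot remove the market risk, however cheap her control is.

Now restore $h(x)=\min\{(ES-x)^+,1\}$. This function is not periodic, so (H) holds, and Theorem \ref{value}(a) gives $V_{\rm det}(\varepsilon)\to0$. By Theorem \ref{track}, one pair of curves $(u_l,v_l)$ brings the account of every type $N\in[N_-,N_+]$ within any prescribed mean-square distance of its own target $\varphi(\cdot,N)$. To choose the curves, the sponsor needs $T$, $h$, $\varphi$ and the interval of types. She needs only bounds on $r,DB,\overline\sigma,x_0$ and the member's costs, and no information on the distribution of $N$.

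\section{Conclusion}

For the games considered here, periodicity and orthogonal separability of $h$ are the only obstructions to reproducing all charges by deterministic controls. The LQ model has $h=0$ and so lies in the obstructed class, while an arbitrarily small nonzero bump $h$ removes the obstruction. In the cases of Theorem \ref{value}, the advantage of a fully informed leader then vanishes with the weight on her control.

The proofs give no useful rate for $V_{\rm det}(\varepsilon)-V_*$, and it would be interesting to determine how that rate depends on $h$. We also leave open the case of a leader who pays for the follower's effort, and that of unbounded or controlled diffusion coefficients.

\end{document}
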